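# Instance-Wise Error Exponents for ε-Good Action Identification in Fixed-Budget Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget identification of an ε-good action in a depth-2 max–min tree with $K$ subtrees of $L$ noisy leaves. Li, Nguyen and Jun (2026) gave an ε-agnostic algorithm with error exponent of order $1/(H_2(\varepsilon)\log KL)$, and left a polynomial gap to their lower bound. We give an ε-agnostic algorithm that keeps their guarantee up to constants and also attains an explicit rate $\Gamma(\varepsilon)$ up to a factor $O(\log K\log 2L)$. This rate improves with the number of good subtrees and with the number of leaves refuting each bad one. It can exceed $1/H_2(\varepsilon)$ by a factor of order $KL$. We prove a matching lower bound at every Gaussian instance, over a class of relabelings in which the good subtrees may also be altered. For exact identification this closes the gap up to logarithmic factors, instance by instance. When $K=L$, we show that the product of two logarithms is necessary up to a $\log\log K$ factor.

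## 1 Introduction

A Monte Carlo Tree Search (MCTS) planner spends a limited number of simulations and then commits to an action. In the depth-2 model [9], an action is a subtree, its leaves are the opponent's replies, and its value is the smallest leaf mean. Li, Nguyen and Jun [14] studied the fixed-budget version. Their variant of Successive Rejects, which we call SR-MCTS, does not take ε as input. For every ε it returns an action within ε of optimal, except with probability $\exp(-\tilde\Omega(T/H_2(\varepsilon)))$.

The complexity $H_2$ counts all $KL$ leaves, while the lower bound of [14] counts $K+L-2$ of them. Neither count describes individual instances, because the leaf gaps omit relevant information. Suppose the optimal value is $\Delta$. Competitors with means $(0,\Delta,\dots,\Delta)$ and $(0,\dots,0)$ have identical gaps. To refute the first, the learner must locate one leaf among $L$. Any leaf refutes the second.

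We therefore describe each subtree by a *refutation rate*, which measures how unlikely the subtree is to appear to have a given value. These rates combine into an exponent $\Gamma(\varepsilon)$. The table compares the two complexities on the family of Example 5.

| Good subtrees | Refuting leaves per bad subtree | $\Delta^2H_2$ | $\Delta^2/\Gamma$ |
|---|---|---|---|
| $1$ | $1$ | $KL$ | $\max\{K,L\}$ |
| $1$ | $L$ | $KL$ | $K$ |
| $K/2$ | $L/2$ | $KL$ | $2$ |

Our contributions are the following.

1. One ε-agnostic algorithm attains $\Gamma(\varepsilon)$ up to logarithmic factors. It also satisfies an accelerated gap-based bound, and the bound of [14] up to constants (Theorem 3).
2. No algorithm beats $\Gamma(\varepsilon)$ by more than a constant factor on a local class of instances, even if it is designed for that class (Theorem 6). This restores a permutation-style lower bound, whose unmodified form is shown in [14] to fail for trees.
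3. No algorithm attains $\Gamma$ on all instances while losing only the single factor $\log KL$ (Theorem 8).

Appendix A discusses related work and the origins of the techniques.

## 2 Preliminaries

**Model and indexing.** There are $K\ge2$ subtrees with $L\ge1$ leaves each. Leaf $(i,j)$ yields independent 1-sub-Gaussian samples with mean $\mu_{i,j}$. The learner adaptively draws at most $T$ samples and outputs a subtree $\hat i_T$. For the analysis, we sort so that $\mu_{i,1}\le\dots\le\mu_{i,L}$ and the values $v_i:=\mu_{i,1}$ satisfy $v_1\ge\dots\ge v_K$. We write $x_+=x\vee0$ and
$$\kappa=\lceil\log_2K\rceil,\qquad \ell=\lceil\log_2L\rceil+1 .$$

**ε-good subtrees.** Let $\Delta_i=v_1-v_i$, $\mathcal G_\varepsilon=\{i:\Delta_i\le\varepsilon\}$ and $g(\varepsilon)=|\mathcal G_\varepsilon|$. We only consider $\varepsilon\ge0$ with $g(\varepsilon)<K$, since otherwise no error is possible. The critical gap is $\Delta^\star=\Delta_{g(\varepsilon)+1}>\varepsilon$.

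**Gaps and the known guarantee.** Following [14], put $\Delta_{1,j}=\mu_{1,j}-v_2$ and $\Delta_{i,j}=\Delta_i\vee(\mu_{i,j}-v_i)$ for $i\ne1$. Their sorted-gap complexity can be written as
$$H_2(\varepsilon)=\sup_{x\ge\Delta^\star}\ x^{-2}\,\big|\{(i,j):\Delta_{i,j}\le x\}\big| .$$
Let $\overline{\log}(N)=\frac12+\sum_{r=2}^N\frac1r$. The main theorem of [14] states that, if the optimal subtree is unique and $T>KL$, then SR-MCTS satisfies
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le 2K^2L^2\exp\Big(-\frac{T-KL}{128\,\overline{\log}(KL)\,H_2(\varepsilon)}\Big).\tag{1}$$

**Refutation rates and complexity.**

**Definition 1.** The refutation rate of subtree $i$ at level $t\in\mathbb R$ is
$$I_i(t)=\sum_{j=1}^L\ \min_{m\in[L]}\frac{\big((t\vee\mu_{i,m})-\mu_{i,j}\big)_+^2}{m}.$$

For the subtree to appear to have value $t$, each leaf below $t$ must appear higher than it is. A leaf that blends in with the $m$ lowest leaves receives about a $1/m$ share of the samples. The rate adds up the cheapest disguises.

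**Definition 2.** For $h<K$, let $I^h_{(m)}(t)$ be the $m$-th smallest of $I_{h+1}(t),\dots,I_K(t)$. Define
$$\Phi(\theta,g,h)=\min_{1\le m\le K-h}\ \min_{t\in\mathbb R}\Big\{\frac gm(\theta-t)_+^2+I^h_{(m)}(t)\Big\},\qquad \Gamma(\varepsilon)=\Phi\big(v_{g(\varepsilon)},g(\varepsilon),g(\varepsilon)\big).$$
We also use the gap-based quantities
$$U=\max_i\frac{i}{(\Delta_i\vee\Delta^\star)^2},\qquad W=\max_{i:\Delta_i>\Delta^\star/2}\ \max_j\frac{j}{(\Delta_{i,j}\vee\Delta^\star)^2},\qquad H_\sharp(\varepsilon)=\frac{U}{g(\Delta^\star/2)}\vee\kappa W .$$

The minimum over $t$ is attained, by monotonicity and continuity (Lemma 9). In the error described by $\Phi$, a crowd of $m$ bad subtrees appears to rise to level $t$, while $g$ good subtrees appear to sink from $\theta$ into that crowd.

## 3 Nested Halving for MCTS

### 3.1 From Sequential Halving to value estimation

Inside a subtree we run Sequential Halving [11], keeping the lowest leaves. The estimate of the value is the smallest cut-off over all rounds. The early cut-offs pool evidence from many leaves, which the last survivor alone would not supply.

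**Algorithm 1: MinValue$(i,s)$.** Start with all leaves of subtree $i$ active. For $r=\ell-1,\dots,0$:

1. Draw a fresh batch of $\lceil s/2^r\rceil$ samples from each active leaf.
2. Keep the $\lceil2^{r-1}\rceil$ leaves with the smallest batch means. Let $\tau_r$ be the largest batch mean among them.

Return $\hat v=\min_r\tau_r$.

### 3.2 Halving at the root and a final play-off

At the root we halve again, using MinValue to evaluate subtrees. The survivor then meets the recommendation of SR-MCTS. The only purpose of this play-off is to retain (1).

**Algorithm 2: Nested Halving.** Set $B=\lfloor(T-9KL)/3\rfloor$, $s=B/(\kappa\ell)$ and $S_\kappa=[K]$.

1. For $k=\kappa,\dots,1$, call MinValue$(i,s/2^k)$ for each $i\in S_k$. Let $S_{k-1}$ consist of the $2^{k-1}$ subtrees with the largest estimates.
2. Run SR-MCTS with budget $B$.
3. Call MinValue$(\cdot,\kappa s/2)$ on the element of $S_0$ and on the output of SR-MCTS. Return the one with the larger estimate.

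All ties are broken by a fixed rule.

### 3.3 Instance-dependent performance guarantee

**Theorem 3 (ε-agnostic error bound).** Let $T\ge48KL$. Algorithm 2 uses at most $T$ samples. For every ε,
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le\exp\Big(4KL-\frac{T}{3072\,\kappa\ell}\max\Big\{\Gamma(\varepsilon),\frac1{64H_\sharp(\varepsilon)}\Big\}\Big).\tag{2}$$
If the optimal subtree is unique, then also
$$\mathbb P(\hat i_T\notin\mathcal G_\varepsilon)\le5K^2L^2\exp\Big(-\frac{T}{2560\,\overline{\log}(KL)\,H_2(\varepsilon)}\Big).\tag{3}$$

The improvement is (2), whose proof does not use (1). Its $\Gamma$ term takes effect once $T$ is of order $\kappa\ell KL/\Gamma(\varepsilon)$. Bound (3) ensures that only constants are lost relative to [14], including at smaller budgets.

The $H_\sharp$ term is useful when some good subtrees are barely better than the best bad one. For $\varepsilon>0$ it satisfies
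$$H_\sharp(\varepsilon)\le\varepsilon^{-2}\max\{K/g(\varepsilon/2),\ \kappa L\},$$
whereas $H_2(\varepsilon)$ can be of order $KL/\varepsilon^2$.

**Lemma 4.** If the optimal subtree is unique, then $1/\Gamma(0)\le64H_2(0)$ and $H_\sharp(\varepsilon)\le\kappa H_2(\varepsilon)$.

**Example 5.** Let $g$ subtrees have all means equal to $\Delta>\varepsilon$. Let each other subtree have $\rho\ge1$ leaves at $0$ and the rest at $\Delta$. For a bad subtree and $0\le t\le\Delta$, we have $I_i(t)=\min\{t^2,\rho\Delta^2/L\}$. Hence
$$H_2(\varepsilon)=\frac{KL}{\Delta^2},\qquad \frac1{\Gamma(\varepsilon)}=\frac1{\Delta^2}\max\Big\{\frac Kg,\frac L\rho\Big\}.$$
For $g>1$ and $\varepsilon>0$, an arbitrarily small perturbation makes the optimum unique. For $g=1$, every gap equals $\Delta$ whatever $\rho$ is. Thus no function of the gaps determines $\Gamma$, even up to logarithmic factors.

**Intermediate levels matter.** Take $g=1$, $v_1=\Delta$ and $L=K^2$. Give each bad subtree one leaf at $0$ and the others at $t_0=\Delta(1-K^{-1/2})$. In $\Phi$, the choices $t=0$ and $t=\Delta$ both cost at least $\Delta^2/K$. The choice $t=t_0$, $m=K-1$ costs $O(\Delta^2/K^2)$. So the exponent does not split into a root term and a within-subtree term.

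**Special case: $K$-armed bandits.** For $L=1$ we have $I_i(t)=(t-v_i)_+^2$. With a unique best arm, $1/\Gamma(0)=\max_{i\ge2}i/\Delta_i^2$, which is exactly the complexity of [1].

### 3.4 Proof roadmap

We bound the total squared noise over all batches, and show deterministically that an error requires this total to be large. Within one call to MinValue, underestimating a value by $x$ requires noise of order $sx^2$. Reporting a value of at least $t$ requires noise of order $sI_i(t)$.

At the root there are two regimes. While bad subtrees make up at least a quarter of the survivors, dropping a fraction of the good subtrees costs the same fraction of $\Phi$. Once good subtrees dominate, we follow the lower quartile of the survivors and charge for each decline in its value. Appendix B gives the details.

## 4 Lower bounds for maximin subtree identification

**The local class.** Relabelings alone do not give a hard class. As observed in [14], a learner who knows all the means may recognize the optimal subtree from one unusually high leaf. We therefore also conceal the interiors of the good subtrees.

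Fix an instance $\nu$, an integer $1\le g<K$ and a level $\theta>v_{g+1}$. A *dummy* is a subtree whose means all equal $v_K$. Let $\mathcal N(\nu,\theta,g)$ consist of the unit-variance Gaussian instances obtained from the means of $\nu$ as follows:

1. Replace subtrees $1,\dots,g$ by arbitrary subtrees of value at least $\theta$.
2. Replace at most $g$ of the other subtrees by dummies.
3. Permute the subtrees, and permute the leaves within each subtree.

The learner *fails* if it outputs a subtree of value below $\theta$.

**Theorem 6 (lower bound at every instance).** For every budget $T$ and every algorithm, which may depend on $\nu,\theta,g$, there is $\nu'\in\mathcal N(\nu,\theta,g)$ with
$$\mathbb P_{\nu'}(\text{failure})\ge(g+1)^{-2}\exp\big(-144\,T\,\Phi(\theta,g,g)\big),$$
where $\Phi$ is computed on $\nu$.

**Corollary 7.** Fix $\nu$ and ε, and let $g=g(\varepsilon)$. The minimax failure probability $p_T$ over $\mathcal N(\nu,v_g,g)$ satisfies
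$$\frac{\Gamma(\varepsilon)}{3072\,\kappa\ell}\le\liminf_{T\to\infty}\frac{-\log p_T}{T}\le\limsup_{T\to\infty}\frac{-\log p_T}T\le144\,\Gamma(\varepsilon).$$
Algorithm 2 achieves the left-hand rate without knowing $\nu$ or ε.

*Proof.* Theorem 6 gives the last inequality. On a member $\nu'$ of the class, failure is the event $\hat i_T\notin\mathcal G_{\varepsilon'}$ with $\varepsilon'=v'_1-v'_g$. A dummy has rate $(t-v_K)_+^2$, which is at least every $I_i(t)$ by Lemma 9. Also $v'_g\ge v_g$. So $\Gamma(\varepsilon')$ on $\nu'$ is at least $\Gamma(\varepsilon)$ on $\nu$, and (2) applies. ∎

When $g=1$, failure means missing the unique optimal subtree. The corollary then closes, up to logarithmic factors, the gap left in [14] for exact identification. When $g>1$, it shows optimality among guarantees that use only the number and the lowest value of the good subtrees. Taking $\theta=v_1$ in Theorem 6 gives a lower bound in which every failure is ε-bad for the original ε.

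For $K=2$ and $\rho=L$ in Example 5, $1/\Gamma=2/\Delta^2$, while the lower-bound complexity of [14] is $L/\Delta^2$. These results are consistent. That lower bound concerns some instance of comparable gap complexity, such as the one with $\rho=1$.

**Proof strategy.** We construct a disguised version of each bad subtree, with value at least $t$. At every leaf position, it lies within mean squared distance $O(I_i(t))$ of a random relabeling of the true subtree. Since this holds at every position, no sampling rule can expose the disguise faster. See Appendix D.

**The logarithmic factors.** A single algorithm must lose almost all of the factor $\kappa\ell$ on some instances.

**Theorem 8.** Let $K=L\ge256$, $\beta=\lfloor\frac12\log_2K\rfloor$ and $\alpha=\lfloor\beta/\log_2\beta\rfloor$. There is a finite family of unit-variance Gaussian instances, each with a unique optimal subtree, with the following property. For every $T$ and every algorithm, some member $\nu$ satisfies
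$$\mathbb P_\nu(\hat i_T\notin\mathcal G_0)\ge\tfrac14\exp\Big(-\frac{160\,T\,\Gamma(0)}{\alpha\beta}\Big),$$
where $\Gamma(0)$ is computed on that member.

Here $\alpha\beta=\Theta(\log^2K/\log\log K)$, while $\kappa\ell=\Theta(\log^2K)$. The proof is in Appendix E.

## 5 Conclusions

Refutation rates determine the local fixed-budget error exponent of a depth-2 max–min tree up to logarithmic factors, and one ε-agnostic algorithm attains it.

Several questions remain. We have not optimized the constants or the prefactor $e^{4KL}$. For $g(\varepsilon)>1$, we do not characterize the best use of the individual values and leaves of the good subtrees. The exact logarithmic loss and the instance-wise exponent in deeper trees are also left open.

# Appendix

## A Related Work

**Fixed-budget tree search.** The closest work is [14], from which we take the problem, the gaps and the subroutine SR-MCTS. Sequential Halving is due to Karnin et al. [11]. Applying it recursively in game trees is Cazenave's idea [4]. Our version propagates the smallest cut-off, which is the estimate that Lemma 10 needs.

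**Many good answers and many low leaves.** For bandits, Zhao et al. [16] proved an ε-agnostic bound with complexity $g(\varepsilon/2)^{-1}\max_{i>g(\varepsilon)}i/\Delta_i^2$. The bound of [14] lacks this accelerating factor, and $H_\sharp$ carries it over to trees. Spreading the tolerated loss over the halving rounds goes back to Median Elimination [7]. Kaufmann et al. [13] showed that pooling several low arms sharpens upper confidence bounds on a minimum. The sum in Definition 1 expresses a related effect under a fixed budget.

**Fixed confidence and reductions.** Maximin identification with fixed confidence is studied in [9, 12, 15]. Recent variants treat thresholding [10] and two evaluation fidelities [5]. The reduction of [2] turns a high-probability stopping time $A\log(1/\delta)+C$ into a fixed-budget error $\exp(-\tilde\Omega(T/A))$. A fixed-confidence learner must certify every leaf of the optimal subtree. So in Example 5 with $K=2$ and $\rho=L$, this route has $A=\Omega(L/\Delta^2)$, compared with $1/\Gamma=2/\Delta^2$.

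**Lower bounds.** Permutation lower bounds, and the device of shifting arms along their sorted order, come from [1]. Lemma 14 is a randomized construction of this kind that moves many leaves at once. Wang and Scarlett [15] ask, in their setting, for lower bounds that reflect the difficulty of finding one low arm in a large group. Theorem 6 reflects this difficulty under a fixed budget. Theorem 8 is a two-level version of the multi-scale argument of [3]. See [6, 8] for related limits on adaptation.

## B Proof of Theorem 3

### B.1 Warmup: a single subtree

We drop the subtree index in this subsection.

**Lemma 9.** The function $I$ is nondecreasing, and only leaves with $\mu_j<t$ contribute to $I(t)$. For $y\ge0$,
$$\sqrt{I(t+y)}\le\sqrt{I(t)}+y,\tag{4}$$
$$I(v+y)\ge\min_m\frac{(y\vee(\mu_m-v))^2}{m}\ge\frac{y^2}L.\tag{5}$$
Consequently $I(t)\le(t-v)_+^2$, and for all $a,b>0$ and all $\theta,t$,
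$$\frac{(\theta-t)_+^2}{a}+\frac{I(t)}b\ge\frac{I(\theta)}{a+b}.\tag{6}$$

*Proof.* Monotonicity is immediate. If $\mu_j\ge t$, the choice $m=1$ makes the $j$-th term zero.

For (4), let $n$ be the number of leaves below $t+y$. We may assume $n\ge1$. Let $e_j$ be the $j$-th term of $I(t)$, attained at $m_j$. For $m=m_j\vee n$ we have $(t+y)\vee\mu_m\le y+(t\vee\mu_{m_j})$. So the $j$-th term of $I(t+y)$ is at most $(\sqrt{e_j}+y/\sqrt n)^2$. Minkowski's inequality over $j\le n$ gives (4).

Keeping only the term $j=1$ gives (5). The bound $I(t)\le(t-v)_+^2$ follows from $I(v)=0$ and (4). Finally, $\sqrt{I(\theta)}\le(\theta-t)_++\sqrt{I(t)}$, and Cauchy–Schwarz gives (6). ∎

A batch of $N$ samples whose mean has error $\xi$ has *energy* $N\xi^2$. The energy of a call is the sum over its batches. A leaf *exits* in the round in which it is discarded, and the last leaf exits in round $0$. A leaf exiting in round $r$ has batch mean at least $\tau_r$.

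**Lemma 10.** If MinValue with parameter $s$ returns $\hat v$ and has energy $Q$, then
$$Q\ge\frac s2(v-\hat v)_+^2\qquad\text{and}\qquad Q\ge\frac s{12}I(\hat v).$$

*Proof.* Let $E_r$ be the sum of the squared errors of the batch means in round $r$. Then $Q\ge s\sum_r2^{-r}E_r$.

Choose $r$ with $\tau_r=\hat v$. At least $2^{r-1}$ leaves have batch mean at most $\hat v$ in that round, and their true means are at least $v$. This gives the first inequality.

For the second, write $t=\hat v$. We may assume $t>v$. Put
$$m_r=\max\{1,2^{r-2}\},\qquad y_r=\big((t\vee\mu_{m_r})-\tau_r\big)_+ .$$
Since $t\le\tau_r$, we have $y_r=(\mu_{m_r}-\tau_r)_+$, which is zero for $r\le1$. For $r\ge2$, at least $2^{r-2}$ of the kept leaves have true mean at least $\mu_{m_r}$. Their squared errors sum to at least $2^{r-2}y_r^2$.

A leaf $j$ that exits in round $r$ with error $\xi_j$ satisfies
$$\big((t\vee\mu_{m_r})-\mu_j\big)_+^2\le(y_r+|\xi_j|)^2\le\tfrac32y_r^2+3\xi_j^2 .$$
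For $r\ge1$, at most $2^{r-1}$ leaves exit, and none of them is kept. So in every round the right-hand sides sum to at most $3E_r$. Now use $m=m_r\ge2^r/4$ in Definition 1 for the leaves exiting in round $r$. This gives $I(t)\le12\sum_r2^{-r}E_r$. ∎

### B.2 The early regime

From now on, $s$ is the parameter of Algorithm 2 and $Q$ is the total energy of its calls to MinValue. Let $\vartheta_k$ be the smallest estimate among the subtrees kept in root round $k$, and define
$$c_k=2^{-k}\Big[\sum_{i\in S_k\setminus S_{k-1}}(v_i-\vartheta_k)_+^2+\sum_{i\in S_{k-1}}I_i(\vartheta_k)\Big].$$
Write $S_0=\{p_0\}$. If $\hat i_T=p_0$, put $c_0=0$. Otherwise let $\vartheta_0$ be the play-off estimate of $\hat i_T$, and put
$$c_0=\tfrac12\big[(v_{p_0}-\vartheta_0)_+^2+I_{\hat i_T}(\vartheta_0)\big].$$
Apply the first inequality of Lemma 10 to the discarded subtrees and the second to the kept ones. This yields
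$$Q\ge\frac s{12}\,C,\qquad\text{where } C:=\sum_{k=0}^\kappa c_k.\tag{7}$$

**Lemma 11.** Let $1\le g\le h<K$. If at least a quarter of each of $S_0,\dots,S_{\kappa-1}$ lies outside $[h]$, then $C\ge\Phi(v_g,g,h)/16$.

*Proof.* Let $g_k$ be the number of members of $[g]$ discarded in round $k$. Since $p_0>h$, we have $\sum_kg_k=g$.

Fix $k\ge1$. Put $u=|S_{k-1}\setminus[h]|\ge2^k/8$ and $m=\lceil u/2\rceil\ge2^k/16$. At least $u-m+1\ge2^k/16$ kept subtrees satisfy $I_i(\vartheta_k)\ge I^h_{(m)}(\vartheta_k)$. Hence
$$c_k\ge\frac1{16}\Big[\frac{g_k}m(v_g-\vartheta_k)_+^2+I^h_{(m)}(\vartheta_k)\Big]\ge\frac{g_k}{16g}\,\Phi(v_g,g,h).$$
Sum over $k$. ∎

### B.3 The late regime

Define $d(p,q)=\min_{b\ge q}I_b(v_p)$. Note that $d(p,p)=0$.

**Lemma 12.** Suppose that less than a quarter of $S_k$ lies outside $[h]$, for some $k\le\kappa-1$. Then there are indices $q_0,\dots,q_u$ with $u\le\kappa$, $q_0\le h$ and $q_u=\hat i_T$, such that
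$$C\ge\frac1{12}\sum_{r=1}^ud(q_{r-1},q_r).$$

*Proof.* For $j\le k$ we have $|S_j|=2^j$. Let $p_j$ be the $\lceil2^j/4\rceil$-th largest index in $S_j$. This agrees with the earlier definition of $p_0$, and the hypothesis gives $p_k\le h$.

Fix $1\le j\le k$. Fewer than $2^j/4$ members of $S_j$ have index above $p_j$. So at least $2^j/4$ of the discarded subtrees have value at least $v_{p_j}$. Also, at least $2^j/8$ of the kept subtrees have index at least $p_{j-1}$. Let $b\ge p_{j-1}$ minimize $I_b(\vartheta_j)$. By (6),
$$c_j\ge\tfrac14(v_{p_j}-\vartheta_j)_+^2+\tfrac18I_b(\vartheta_j)\ge\tfrac1{12}I_b(v_{p_j})\ge\tfrac1{12}d(p_j,p_{j-1}).$$
In the same way, $c_0\ge d(p_0,\hat i_T)/4$. Take the sequence $p_k,\dots,p_0,\hat i_T$. ∎

**Lemma 13.** If $\hat i_T\notin\mathcal G_\varepsilon$, then $C\ge\frac1{16}\max\{\Gamma(\varepsilon),1/(64H_\sharp(\varepsilon))\}$.

*Proof.* For any $g\le h<K$, either Lemma 11 or Lemma 12 applies.

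*The $\Gamma$ term.* Take $g=h=g(\varepsilon)$. Lemma 11 gives the claim directly. In Lemma 12, some step has $q_{r-1}\le g<q_r$. For that step, $d(q_{r-1},q_r)\ge I^g_{(1)}(v_g)\ge\Gamma(\varepsilon)$.

*The $H_\sharp$ term.* Take $g=g(\Delta^\star/2)$ and $h=g(3\Delta^\star/4)<K$. For $b>h$, put $D_b=\Delta_b\vee\Delta^\star$. Then $v_g-v_b\ge D_b/4$. By (5) and the definition of $W$,
$$I_b(v_b+y)\ge\frac{(y/D_b)^2}{W}\qquad\text{for }0\le y\le D_b.\tag{8}$$

Given $m$ and $t$, some $b\ge h+m$ has $I_b(t)\le I^h_{(m)}(t)$. If $t\ge v_b+D_b/8$, then $I_b(t)\ge1/(64W)$. Otherwise
$$\frac gm(v_g-t)_+^2\ge \frac{gD_b^2}{64b}\ge \frac g{64U}.$$
Therefore
$$\Phi(v_g,g,h)\ge\frac1{64\max\{U/g,\,W\}},\tag{9}$$
which settles the case of Lemma 11.

In the case of Lemma 12, let $f(i)$ be $\Delta_i/\Delta^\star$ clipped to $[3/4,1]$. Then $f(q_0)=3/4$ and $f(q_u)=1$. If $f(q)>f(p)$, every $b\ge q$ satisfies $b>h$ and
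$$1\ge\frac{v_p-v_b}{D_b}=f(b)-\frac{\Delta_p}{D_b}\ge f(q)-f(p).$$
By (8), $d(p,q)\ge(f(q)-f(p))_+^2/W$. Cauchy–Schwarz over at most $\kappa$ steps gives $C\ge1/(192\kappa W)$, which suffices. ∎

### B.4 Completing the proof

**Budget feasibility.** A call with parameter $s'$ has $L+2^{\ell-1}-1<3L$ batches and uses at most $\ell s'+3L$ samples. There are $K+2^\kappa<3K$ calls, and hence fewer than $9KL$ batches. The total number of samples is at most
$$\kappa\ell s+B+\kappa\ell s+9KL=3B+9KL\le T.$$
From $T\ge48KL$ we also get $B\ge T/4$ and $B-KL\ge T/5$.

**Proof of (2).** Conditionally on the past, the normalized error $Z=\sqrt N\xi$ of a batch is 1-sub-Gaussian. With $G$ an independent standard normal variable, its conditional expectation satisfies
$$\mathbb Ee^{Z^2/4}=\mathbb Ee^{ZG/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
Iterating over the batches gives $\mathbb Ee^{Q/4}\le2^{9KL/2}\le e^{4KL}$. Thus $\mathbb P(Q\ge x)\le e^{4KL-x/4}$. Combining this with (7), Lemma 13 and $s\ge T/(4\kappa\ell)$ proves (2).

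**Proof of (3).** Write $H=H_2(\varepsilon)$. The critical gap at accuracy $\Delta^\star/2$ lies in $(\Delta^\star/2,\Delta^\star]$, so $H_2(\Delta^\star/2)\le4H$. By (1), the output $a$ of SR-MCTS satisfies $\Delta_a\le\Delta^\star/2$ except with probability
$$2K^2L^2\exp\big(-T/(2560\,\overline{\log}(KL)H)\big).$$
Such an $a$ is ε-good. An error then requires that $b=p_0$ is ε-bad and wins the play-off.

Condition on such $a$ and $b$, and put $\eta=\Delta_b/2\le v_a-v_b$. Fix $i\in\{a,b\}$ and let $z_m=\eta\vee(\mu_{i,m}-v_i)$. The first $m$ leaves of subtree $i$ have gaps at most $\Delta_b+\mu_{i,m}-v_i\le3z_m$. Since $3z_m\ge\Delta^\star$, we get $m\le9Hz_m^2$.

Let $s'=\kappa s/2\ge T/(8\ell)$. Suppose every play-off batch has energy below $s'/(72H)$. In round $r$, with $m=\lceil2^{r-1}\rceil$, every error then satisfies $\xi^2<2m/(72H)\le z_m^2/4$. Some kept leaf has mean at least $\mu_{i,m}$, so
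$$\tau_r>\mu_{i,m}-z_m/2\ge v_i-\eta/2 .$$
In the round in which leaf $(i,1)$ exits, we also have $\tau_r<v_i+z_m/2$. In that round $\mu_{i,m}-v_i<z_m$, which forces $z_m=\eta$. Hence both estimates are strictly within $\eta/2$ of the true values, and $a$ wins.

By a union bound, the supposition fails with probability at most $12L\exp(-T/(1152\,\ell H))$. Since $KL\ge2^{\ell-1}$, we have $\ell\le2\,\overline{\log}(KL)$. Together with $12L\le3K^2L^2$, this proves (3). ∎

## C Proof of Lemma 4

The $i$ leaves $(1,1),\dots,(i,1)$ have gaps at most $\Delta_i\vee\Delta^\star$, so $U\le H_2(\varepsilon)$. The $j$ leaves $(i,1),\dots,(i,j)$ have gaps at most $\Delta_{i,j}$, so $W\le H_2(\varepsilon)$. This proves the second claim. For $\varepsilon=0$ we have $g=h=1$ in (9), which proves the first. ∎

## D Proof of Theorem 6

### D.1 Warmup: disguising one subtree

**Lemma 14.** Let a subtree have means $\mu_1\le\dots\le\mu_L$, and let $t\in\mathbb R$. There are a deterministic vector $\lambda\in[t,\infty)^L$ and a random permutation $\sigma$ of $[L]$ such that
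$$\mathbb E(\mu_{\sigma(p)}-\lambda_p)^2\le48\,I(t)\qquad\text{for every position }p.$$

We call $\lambda$ a *mask* of the subtree at level $t$.

*Proof.* Let leaves $1,\dots,n$ be those with mean below $t$. Put $\lambda_p=\mu_p$ for $p>n$. Each leaf stays in place unless it is moved below. If $n=0$, we are done.

*Step 1: assigning scales.* For $j\le n$, let $e_j$ be the $j$-th term of $I(t)$, attained at $m_j$. Call $j$ *near* if $m_j<8n$, and *far* otherwise. A near leaf satisfies $(t-\mu_j)^2/n\le8e_j$.

Give each far leaf the scale $M_j$, the power of two with $2M_j\le m_j<4M_j$. Then $M_j>2n$, and its *charge*
$$w_j=(\mu_{2M_j}-\mu_j)^2/M_j$$
is at most $4e_j$.

If at least $n/2$ leaves are near, set $\lambda_p=t$ at their positions and shuffle them uniformly among those positions. The expected squared difference at each such position is at most $16I(t)$.

Otherwise, match each near leaf $j$ to a distinct far leaf $j'$. Give it the scale $M_j=M_{j'}$, and define $w_j$ by the same formula. Then
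$$w_j\le\frac{2(\mu_{2M_j}-t)^2+2(t-\mu_j)^2}{M_j}\le8e_{j'}+8e_j .$$
In both cases, the charges of the leaves that have a scale sum to at most $12I(t)$.

*Step 2: moving the leaves of one scale.* Let $J\neq\emptyset$ be the set of leaves of scale $M$. Put $q=|J|<M/2$, $w=\sum_{j\in J}w_j$ and $D=\mu_{2M}-t$. Then $qD^2/M\le w$.

The means at the positions $V_0=\{M+1,\dots,2M\}$ lie in $[t,t+D]$. Let $R\ge1$ be the largest integer with $M/2^R\ge q$. For $r=1,\dots,R$, split $V_{r-1}$ into its lower and upper halves. Let $V_r$ be a half whose means have the smaller diameter, and let $P_r$ be the other half. The means in $V_r$ have diameter at most $D/2^r$, and $|P_r|=M/2^r\ge q$.

Choose uniformly random injections $\phi_r:J\to P_r$. For each $j\in J$, move the leaves one step along the cycle of positions
$$j\to\phi_1(j)\to\dots\to\phi_R(j)\to j .$$
For $j\in J$, let $\lambda_j$ be one fixed mean from $P_R$. The cycles are disjoint, also across different scales, so they define a permutation.

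*Step 3: the cost at each position.*

- A position in $P_1$ receives each $j\in J$ with probability $2/M$. Its expected squared difference is at most $2w$.
- A position in $P_r$ with $r\ge2$ changes with probability $q2^r/M$. Its old and new leaves both come from $V_{r-2}$. Its expected squared difference is at most $(q2^r/M)D^2/4^{r-2}\le4w$.
- A position in $J$ receives a leaf from $P_R\subseteq V_{R-1}$. Since $M/2^R<2q$, its squared difference is at most $4D^2/4^R\le2D^2/2^R\le4w$.

As $w\le12I(t)$, the lemma follows. ∎

### D.2 Change of measure

We identify a unit-variance Gaussian instance with its array of means.

**Lemma 15.** Let $\lambda$ be an instance. Let $\mu'$ be a finitely supported random instance with $\mathbb E(\mu'_a-\lambda_a)^2\le c$ at every leaf $a$. For any algorithm with budget $T$ and any event $E$,
$$\mathbb E\,\mathbb P_{\mu'}(E)\ge\mathbb P_\lambda(E)^2e^{-cT}.$$

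*Proof.* We may assume that exactly $T$ samples are drawn. Let $a_u$ be the leaf sampled at time $u$, and let $Z_u$ be its sample minus $\lambda_{a_u}$. Put $\delta=\mu'-\lambda$ and $\bar\delta=\mathbb E\delta$. The likelihood ratio of $\mu'$ to $\lambda$ is $\exp\sum_u(\delta_{a_u}Z_u-\delta_{a_u}^2/2)$. Jensen's inequality over $\mu'$, for each fixed transcript, gives
$$\mathbb E\,\mathbb P_{\mu'}(E)\ge\mathbb E_\lambda[\mathbf 1_Ee^{-Y}],\qquad Y=\frac{cT}2-\sum_u\bar\delta_{a_u}Z_u .$$
Since $\bar\delta_a^2\le c$, we have $\mathbb E_\lambda e^Y\le e^{cT}$. By Cauchy–Schwarz, $\mathbb P_\lambda(E)^2\le\mathbb E_\lambda[\mathbf 1_Ee^{-Y}]\,\mathbb E_\lambda e^Y$. ∎

### D.3 The instance families

Let $(m,t)$ attain $\Phi=\Phi(\theta,g,g)$.

**Case 1: $m<2g$.** Let $b>g$ minimize $I_b(t)$. By (6),
$$\Phi\ge\tfrac12(\theta-t)_+^2+I_b(t)\ge I_b(\theta)/3.$$
Put $F=[g]\cup\{b\}$. Form $\lambda$ from $\nu$ by replacing every subtree in $F$ with the same mask of $b$ at level $\theta$.

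The $g+1$ events $E_o=\{\hat i_T\notin F\setminus\{o\}\}$, for $o\in F$, cover the sample space. Fix $o$ with $\mathbb P_\lambda(E_o)\ge1/(g+1)$. Form $\mu'$ from $\lambda$ by placing at position $o$ the random permutation of subtree $b$ given by Lemma 14.

Every realization of $\mu'$ belongs to $\mathcal N(\nu,\theta,g)$, and $E_o$ is its failure event. Lemma 15 applies with $c=48I_b(\theta)\le144\Phi$.

**Case 2: $m\ge2g$.** Let $F$ consist of $m$ subtrees $i>g$ with $I_i(t)\le I^g_{(m)}(t)$. Form $\lambda$ from $\nu$ by replacing subtrees $1,\dots,g$ with dummies, and each $i\in F$ with its mask at level $t$.

Among two disjoint subsets of $F$ of size $\lfloor m/2\rfloor\ge g$, at least one, say $F'$, satisfies $\mathbb P_\lambda(\hat i_T\notin F')\ge1/2$. Form $\mu'$ from $\lambda$ as follows. Choose a uniformly random $g$-subset of $F'$, and add $(\theta-t)_+$ to all the leaves of these subtrees. Independently, replace each other mask by the random permutation of its original subtree.

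Every realization belongs to $\mathcal N(\nu,\theta,g)$, and $\hat i_T\notin F'$ implies failure. Since $\lfloor m/2\rfloor\ge m/3$, Lemma 15 applies with
$$c=\frac{3g}m(\theta-t)_+^2+48I^g_{(m)}(t)\le48\Phi .$$

In both cases the average failure probability is at least $(g+1)^{-2}e^{-144T\Phi}$. Some realization attains at least the average. ∎

## E A negative result for a single logarithm: proof of Theorem 8

**Instance family.** Recall that $K=L$, $\beta\ge4$ and $\beta^\alpha\le2^\beta\le\sqrt K$. The base instance $\lambda$ has blocks $k=1,\dots,\alpha$. Block $k$ consists of $2\beta^k$ subtrees with means
$$\lambda_{i,j}=K^k(\sqrt j-2).$$
The blocks contain at most $4\beta^\alpha\le K$ subtrees in total. All means of the remaining subtrees equal $-K^{\alpha+1}$.

For $k\in[\alpha]$ and $r\in\{\beta,\dots,2\beta-1\}$, put
$$x=\beta^{(k-1)/2}\ge1,\qquad z=2^{r/2}\in[4,\sqrt K],\qquad J_r=\{2^r,\dots,2^{r+1}-1\}\subseteq[L].$$
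A *$(k,r)$-instance* differs from $\lambda$ only in block $k$. One subtree of that block has all its means increased by $K^k(x+1)$. In each other subtree of the block, one leaf with index in $J_r$ has its mean reset to $-K^kz$. The family consists of all $(k,r)$-instances.

**Step 1: every $(k,r)$-instance has $\Gamma(0)\ge K^{2k}/16$.** The rate $\Gamma$ is homogeneous of degree two, so we divide all means by $K^k$. The raised subtree then has value $x$, and all other values are negative. The other subtrees are of three kinds.

- Subtrees in earlier blocks number at most $4x^2$. Their means are at most $K^{-1/2}\le1/4$, so $I_i(t)\ge1/16$ for $t\ge1/2$.
- Suboptimal subtrees in block $k$ have value $-z$. For $m\ge2$, their $m$-th smallest mean exceeds this value by at least $\sqrt{m-1}-2+z\ge\sqrt m$. By (5) with $y=1$, $I_i(t)\ge1$ for $t\ge-z/2$. Blocks $1,\dots,k$ together contain at most $4\beta^k\le4z^2$ subtrees.
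- All remaining subtrees have value at most $-K$. By (5), $I_i(t)\ge1$ for $t\ge-K/2$.

So if $I^1_{(m)}(t)<1/16$, one of the following holds:

- $-z/2\le t<1/2$ and $m\le4x^2$;
- $-K/2\le t<-z/2$ and $m\le4z^2$;
- $t<-K/2$ and $m\le K$.

In each case $(x-t)^2/m\ge1/16$, which proves the claim.

**Step 2: a neglected pair.** Under $\lambda$, let $T_k$ be the expected number of samples from block $k$. Let $T_{k,r}$ be the expected number from its leaves with index in $J_r$. The quantities $4T_k/\beta+6T_{k,r}$ sum to at most $10T$ over the $\alpha\beta$ pairs $(k,r)$. Fix a pair for which this quantity is at most $10T/(\alpha\beta)$.

**Step 3: KL decomposition.** Choose a half $F$ of block $k$ such that $E=\{\hat i_T\notin F\}$ has $\mathbb P_\lambda(E)\ge1/2$. Draw a $(k,r)$-instance by choosing the raised subtree uniformly from $F$, and each reset leaf uniformly from $J_r$. The expected squared change of a leaf $(i,j)$ in block $k$ is at most
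$$K^{2k}\Big[\frac{(x+1)^2}{\beta^k}+\mathbf 1\{j\in J_r\}\frac{(\sqrt j+z)^2}{2^r}\Big]\le K^{2k}\Big[\frac4\beta+6\cdot\mathbf 1\{j\in J_r\}\Big].$$
By the chain rule for KL divergence and Steps 1 and 2, some realization $\nu$ satisfies
$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\nu)\le\frac{5K^{2k}T}{\alpha\beta}\le\frac{80\,T\,\Gamma(0)}{\alpha\beta}.$$
Under $\nu$, the event $E$ implies an error. The data-processing inequality gives
$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_\nu)\ge\tfrac12\log\frac1{\mathbb P_\nu(E)}-\log2 .$$
Rearranging proves the theorem. ∎
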